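\documentclass[prx,aps,twocolumn,floatfix,amsmath,notitlepage]{revtex4-1}

\usepackage{amssymb,amsmath,amsthm,mathrsfs,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\reg}{{\rm reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lr}{\rangle\langle}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\def\ma{\mathfrak{A}}
\def\mb{\mathfrak{B}}
\def\mc{\mathfrak{C}}
\def\md{\mathfrak{D}}
\def\mk{\mathfrak{K}}
\def\ml{\mathfrak{L}}
\def\mpp{\mathfrak{P}}
\def\sD{\mathbb{D}}
\def\sT{\mathsf{T}}
\def\uD{\underline{D}}
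\def\bD{\overline{D}}
\def\hD{\widehat{D}}
\def\cD{\check{D}}
\def\hG{\widehat{G}}
\newcommand{\smhead}[1]{\begin{center}\Large\bfseries #1\end{center}}

\begin{document}

\title{Uniqueness of Dynamical Relative Entropies and Causal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Gour proved that data processing, additivity and continuity leave only one way to extend the Kullback-Leibler (KL) divergence to classical channels. We determine how far this uniqueness reaches. We consider every bounded, finite-dimensional class of processes defined by affine constraints on positive Choi matrices, such as channels, combs, no-signalling boxes and process matrices, and we allow the processes an additional classical output. The axioms are data processing and additivity, and uniqueness refers to all pairs of processes, including those that do not have full rank. We prove that the KL divergence extends uniquely if and only if the class consists of all classical combs on a finite tree. The Umegaki relative entropy extends uniquely if and only if the class consists of all combs on a finite tree that exchange classical messages and end with a quantum output. Causal order is thus a consequence of uniqueness. Without the additional output, uniqueness of the KL extension still forces the class to be affinely isomorphic to a class of classical combs, and for classical processes this condition is also sufficient. The proofs rest on a criterion for the regularized relative entropy of two processes with equal supports to reach its geometric upper bound, and on a characterization of the polytopes built from points by products and joins.
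\end{abstract}

\maketitle
{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

Suppose that an agent is handed one of two known devices and has to find out which one it is. If the devices are sources of random symbols, the evidence gained per use is measured by the Kullback-Leibler (KL) divergence. Most devices are more complicated. A channel waits for an input, a device with memory holds a conversation over several rounds, and a no-signalling box answers two distant users. For each such type of process one would like to know whether the KL divergence has a single natural counterpart or many.

Gour gave this question an axiomatic form~\cite{Gour2021}, following the treatment of states in~\cite{GT2020}. A channel relative entropy is required to satisfy the data processing inequality (DPI) under superchannels, to be additive under tensor products, and to be normalized. The central result of~\cite{Gour2021} is that, under a continuity assumption, exactly one relative entropy of classical channels reduces to the KL divergence. For quantum states the corresponding statement is false, since the Umegaki and the Belavkin-Staszewski~\cite{BS1982} relative entropies both qualify. These two facts suggest that the dividing line is commutativity. They also suggest that in the quantum domain one should fix the Umegaki relative entropy on states and ask again.

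Related work has mostly followed two routes. One adds further axioms that single out the Umegaki relative entropy of states~\cite{Matsumoto2010,WGE2017,Gour2026a}. The other studies one particular extension, the regularized channel relative entropy, which is the Stein exponent of channel discrimination~\cite{WW2019,FFRS2020}. This exponent has a single-letter formula for classical channels~\cite{Hayashi2009}, classical-quantum channels~\cite{WBHK2020} and classical networks~\cite{Hirche2023}, and the need for regularization in general is analyzed in~\cite{XF2026}. Such formulas identify the smallest extension, and leave open whether there are others. Indefinite causal order has also been considered, as a feature of the strategy that probes two ordinary channels~\cite{ZW2026,HW2026}.

In this paper we classify the types of processes on which the extension is unique. We work with all bounded, finite-dimensional classes that are defined by affine constraints on positive Choi matrices. No notion of input, output or time is assumed. Our main result, Theorem~\ref{thm:main}, concerns such a class together with its instruments, that is, its processes equipped with an additional classical output. It states the following.
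\begin{enumerate}
\item The KL divergence extends uniquely if and only if the class is the set of all classical combs on a finite tree.
\item The Umegaki relative entropy extends uniquely if and only if the class is the set of all combs on a finite tree with classical messages and a final quantum output.
\end{enumerate}
The tree, and with it the order of events and their division into inputs and outputs, is produced by the proof. In particular, commutativity is not the dividing line: uniqueness fails for classical no-signalling boxes and for classical process matrices. The positive half of the theorem contains the uniqueness theorem of~\cite{Gour2021}, with no continuity assumption. Throughout, uniqueness means agreement on all pairs of processes, whether or not they have full rank.

Two further theorems complete the picture. Even without the additional output, uniqueness of the KL extension forces the class to be affinely isomorphic to a class of classical combs (Theorem~\ref{thm:bare}). Moreover, if a family of classes contains the classical states and is closed under the composition that forms joint channels, then the KL extension is unique on all its members only if they are classes of classical channels (Theorem~\ref{thm:family}). In this sense the domain considered in~\cite{Gour2021} is the largest possible one.

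The paper is organized as follows. Section~II introduces process classes and combs. Section~III defines their relative entropies and treats uniqueness on combs. Section~IV contains the converse results, and Section~V gives applications and open problems. Proofs that are not given in the main text are in the supplemental material (SM).

\section{Preliminaries}

\subsection{Notations}

A system is described by a finite-dimensional algebra $\ma=\bigoplus_i\ml(B_i)$, where $\ml(B_i)$ is the algebra of all operators on a Hilbert space $B_i$. The system is \emph{classical} if $|B_i|=1$ for all $i$, and then we regard its elements as vectors. We write $\md(\ma)$ for the density matrices in $\ma$, and $\md(X)$ for the probability vectors on a finite set $X$. The relation $\rho\ll\sigma$ means that the support of $\rho$ lies in that of $\sigma$. Logarithms are natural, and inverses and logarithms of positive operators are taken on their supports. Spans and affine hulls are real. For positive operators $\rho\ll\sigma$ we put
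\begin{align}
D(\rho\|\sigma)&\eqdef\tr[\rho(\log\rho-\log\sigma)]\;,\\
D_{\max}(\rho\|\sigma)&\eqdef\log\min\{t\;:\;\rho\leq t\sigma\}\;,
\end{align}
and both quantities are $\infty$ if $\rho\not\ll\sigma$. On states $D$ is the Umegaki relative entropy, and on classical states it is the KL divergence.

\subsection{Process Classes}

We describe processes by their Choi matrices, in the general setting of~\cite{Jencova2012,CE2016,KU2019}.

\begin{definition}
A \emph{process class} in $\ma$ is a set
\be\label{class}
\mk=\big\{J\in\ma\;:\;J\geq0,\;\;\tr[HJ]=1\;\;\forall\,H\in\mathcal{H}\big\}\;,
\ee
with $\mathcal{H}$ a nonempty set of Hermitian elements of $\ma$, that is bounded and contains an invertible element. The class is \emph{classical} if $\ma$ is classical.
\end{definition}

A homogeneous constraint is imposed by adding it to a member of $\mathcal{H}$, and an invertible element can always be obtained by compressing $\ma$ to the joint support of $\mk$. The definition therefore covers states, channels, measurements, superchannels and combs~\cite{CDP2008,CDP2009}, no-signalling boxes~\cite{PR1994}, steering assemblages and process matrices~\cite{OCB2012}. It also covers subclasses such as unital, covariant or Gibbs-preserving channels.

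A \emph{signed tester} of $\mk$ is a Hermitian $H$ with $\tr[HJ]=1$ for all $J\in\mk$. It is a \emph{tester} if $H\geq0$, and $\mk^*$ denotes the set of testers. For example, the testers of the channels from $A$ to $B$ are the operators $\omega^A\otimes I^B$ with $\omega$ a state. The composite of two classes is
\be
\mk\boxtimes\mk'\eqdef\big\{J\geq0\;:\;\tr[(T\otimes T')J]=1\;\;\forall\,T,T'\big\}\;,
\ee
where $T$ and $T'$ range over the testers of $\mk$ and $\mk'$. For two classes of channels this is the class of all joint channels, as in~\cite{Gour2021}. The \emph{instruments} of $\mk$ with outcome set $X$ form the class
\be
\mk[X]\eqdef\mk\boxtimes\md(X)=\Big\{\bigoplus_{x\in X}J_x\geq0\;:\;\sum_xJ_x\in\mk\Big\}\;.
\ee

A \emph{transformation} from $\mk$ to $\mk'$ is a completely positive map $\Theta:\ma\to\ma'$ with $\Theta(\mk)\subseteq\mk'$. Between classes of channels, the transformations are the superchannels~\cite{CDP2008}. A \emph{measurement} on a convex set is a finite family of nonnegative affine functions with sum one. Points $J_1,\dots,J_r$ are \emph{perfectly distinguishable} if some measurement satisfies $h_i(J_j)=\delta_{ij}$. The measurements on $\mk$ are exactly the maps given by transformations into classical states. Finally, for $\rho\in\mk$ the set
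\be
\mk_\rho\eqdef\{J\in\mk\;:\;J\ll\rho\}
\ee
is the smallest face of $\mk$ containing $\rho$. It is a process class in $P\ma P$, where $P$ is the support projection of $\rho$. These facts are collected in Lemma~\ref{lem:basic} of the SM.

\subsection{Combs}

Let $\sT$ be a finite rooted tree in which every node other than a leaf is labelled as an \emph{input} or an \emph{output}, and every leaf $\ell$ carries a quantum system $B_\ell$. The tree describes a conversation between an agent and a device. At an input node the agent selects a child, at an output node the device selects one, and at a leaf the device delivers a quantum state. A \emph{flow} is a nonnegative function $w$ on the nodes that equals one at the root and satisfies
\be
\begin{aligned}
w_u&=w_v&&\text{for each child $u$ of an input $v$},\\
\textstyle\sum_{u}w_u&=w_v&&\text{over the children $u$ of an output $v$}.
\end{aligned}
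\ee
Thus $w_v$ is the probability of the outputs leading to $v$, given the inputs leading to $v$. A flow is determined by its values on the leaves.

\begin{definition}
The \emph{cq-comb class} of $\sT$ is
\be
\mc(\sT)\eqdef\Big\{\bigoplus_\ell J_\ell\geq0\;:\;\tr[J_\ell]=w_\ell\text{ for a flow }w\Big\}\;.
\ee
It is a \emph{classical comb class} if $|B_\ell|=1$ for all $\ell$. We use the same names for the classes $C\,\mc(\sT)\,C^*$ with $C\in\bigoplus_\ell\ml(B_\ell)$ invertible.
\end{definition}

The last convention only allows a different normalization of the Choi matrices. For a classical class it is a rescaling of the coordinates.

A tree with one input followed by one output gives the classical channels. A tree with four alternating levels gives the classical superchannels, and a single input with quantum leaves gives the classical-quantum (cq) channels. In general the alphabets and the order of the turns may depend on the history, which is recorded in the leaf. Note that the quantum system is delivered after the last input.

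A \emph{strategy} $\pi$ selects one child of every input node. A node is \emph{reached} by $\pi$ if the path to it from the root agrees with these selections. We write $L_\pi$ for the set of reached leaves and $\Pi_\pi\eqdef\bigoplus_{\ell\in L_\pi}I^{B_\ell}$.

Geometrically, an input node forms the Cartesian product of the classes below it. An output node forms their \emph{join}, which is the convex hull of copies placed in affinely independent position. Up to affine isomorphism, the classical comb classes are therefore the polytopes obtained from points by products and joins. They appear in game theory as the strategy sets of players with perfect recall~\cite{vS1996}, and following~\cite{HGPS2010} we call them \emph{treeplexes}.

\section{Process Relative Entropies}

The axioms of~\cite{Gour2021} carry over directly.

\begin{definition}
A \emph{process relative entropy} assigns a value $\sD_\mk(\rho\|\sigma)\in[0,\infty]$ to every process class $\mk$ and all $\rho,\sigma\in\mk$, subject to two conditions.
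\begin{enumerate}
\item DPI. For every transformation $\Theta$ from $\mk$ to $\mk'$,
\be\nonumber
\sD_{\mk'}\big(\Theta(\rho)\big\|\Theta(\sigma)\big)\leq\sD_\mk(\rho\|\sigma)\;.
\ee
\item Additivity. For $\rho,\sigma\in\mk$ and $\rho',\sigma'\in\mk'$,
\begin{multline}\nonumber
\sD_{\mk\boxtimes\mk'}(\rho\otimes\rho'\|\sigma\otimes\sigma')\\
=\sD_\mk(\rho\|\sigma)+\sD_{\mk'}(\rho'\|\sigma')\;.
\end{multline}
\end{enumerate}
It is a \emph{KL extension} if it equals $D$ on classical states, and an \emph{Umegaki extension} if it equals $D$ on all states. We say that the KL (Umegaki) extension is \emph{unique on $\mk$} if all KL (Umegaki) extensions agree on $\mk\times\mk$.
\end{definition}

We omit the subscript when the class is clear. Every Umegaki extension is a KL extension, so uniqueness of the KL extension is the stronger property.

\begin{remark}
The choice of domain does not affect our results. The proofs of uniqueness use $\sD$ only on states and on the powers $\mk^{\boxtimes n}$, and they use additivity only for tensor powers (weak additivity). The extensions that witness non-uniqueness are defined on all process classes and are fully additive.
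\end{remark}

\subsection{Basic Constructions}

As in~\cite{GT2020,Gour2021}, the minimal and maximal extensions of the KL divergence are
\begin{align}
\uD(\rho\|\sigma)&\eqdef\sup_\Theta D\big(\Theta(\rho)\big\|\Theta(\sigma)\big)\;,\\
\bD(\rho\|\sigma)&\eqdef\inf\big\{D(p\|q):\Upsilon(p)=\rho,\;\Upsilon(q)=\sigma\big\}\;,
\end{align}
where $\Theta$ ranges over transformations into classical states, and $\Upsilon$ over transformations from classical states. They satisfy the DPI, and they are superadditive and subadditive, respectively. Hence the regularizations
\be
\uD^\reg(\rho\|\sigma)\eqdef\lim_{n\to\infty}\frac1n\uD(\rho^{\otimes n}\|\sigma^{\otimes n})
\ee
and $\bD^\reg$ exist. Every KL extension satisfies
\be\label{sandwich}
\uD\leq\uD^\reg\leq\sD\leq\bD^\reg\;.
\ee
On states $\uD^\reg=D$~\cite{HP1991}, and on channels $\uD^\reg$ is the regularized channel relative entropy~\cite{Gour2021}.

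For $\rho\ll\sigma$ let
\be
\hG(\rho,\sigma)\eqdef\rho^{\frac12}\log\big(\rho^{\frac12}\sigma^{-1}\rho^{\frac12}\big)\rho^{\frac12}\;.
\ee
We define the \emph{geometric} and the \emph{facial} relative entropies by
\begin{align}
\hD_\mk(\rho\|\sigma)&\eqdef\max_{T\in\mk^*}\tr\big[T\,\hG(\rho,\sigma)\big]\;,\\
\cD_\mk(\rho\|\sigma)&\eqdef\max_{T\in(\mk_\rho)^*}\tr\big[T\,\hG(\rho,\sigma)\big]\;,
\end{align}
and set both to $\infty$ if $\rho\not\ll\sigma$. For channels, $\hD$ is the geometric relative entropy of~\cite{FF2021}. The two quantities can differ because a face may have testers that do not come from testers of the whole class.

\begin{theorem}[Constructions]\label{thm:constr}
\leavevmode
\begin{enumerate}
\item Both $\hD$ and $\cD$ are KL extensions. If $\rho$ is an extreme point of $\mk$, then $\cD(\rho\|\sigma)=D_{\max}(\rho\|\sigma)$.
\item For every class $\mk$ and every pair $\rho\ll\sigma$ in $\mk$, there is an Umegaki extension whose value at this pair is $\uD^\reg(\rho\|\sigma)$.
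\item If $\sD$ is an Umegaki extension, then so is the function $\sD'$ given by $\sD'_\mk(\rho\|\sigma)\eqdef\sD_{\mk_\sigma}(\rho\|\sigma)$ for $\rho\ll\sigma$, and by $\infty$ otherwise.
\end{enumerate}
\end{theorem}

\begin{remark}
The second statement is obtained from a Hahn-Banach type theorem, in the spirit of~\cite{Fritz2017}. It does not require $\uD^\reg$ itself to be additive.
\end{remark}

\subsection{Relative Entropies of Combs}

\begin{theorem}[Uniqueness on Combs]\label{thm:comb}
Every Umegaki extension satisfies, for all $\rho,\sigma\in\mc(\sT)$,
\be\label{formula}
\sD(\rho\|\sigma)=\max_\pi\sum_{\ell\in L_\pi}D(\rho_\ell\|\sigma_\ell)\;.
\ee
If the class is classical, the right-hand side also equals $\uD(\rho\|\sigma)$ and $\bD^\reg(\rho\|\sigma)$, so that~\eqref{formula} holds for every KL extension.
\end{theorem}

The lower bound in~\eqref{formula} is the DPI. For the upper bound we simulate $n$ copies of the two combs \emph{exactly} from a pair of qutrit states, whose relative entropy per copy approaches the right-hand side. For classical combs the two states can be taken to be classical.

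\section{The Limits of Uniqueness}

The converse has an analytic part, which removes the regularization, and a geometric part, which produces the tree.

\subsection{Saturation of the geometric bound}

By~\eqref{sandwich} and Theorem~\ref{thm:constr} we have $\uD\leq\uD^\reg\leq\hD$. The next theorem shows that, for equal supports, collective measurements cannot reach the upper bound unless a single-copy measurement does.

\begin{theorem}\label{thm:sat}
Let $\rho,\sigma\in\mk$ have the same support. Then
\be
\uD^\reg(\rho\|\sigma)=\hD(\rho\|\sigma)\iff\uD(\rho\|\sigma)=\hD(\rho\|\sigma)\;.
\ee
\end{theorem}

This turns uniqueness into a condition on the faces of $\mk$.

\begin{corollary}\label{cor:face}
Let $F$ be a face of $\mk$ that is a simplex, and suppose that its vertices $J_1,\dots,J_r$ are not perfectly distinguishable in $\mk$. Let $p,q$ be strictly positive probability vectors with pairwise distinct ratios $p_i/q_i$, and put $\rho=\sum_ip_iJ_i$ and $\sigma=\sum_iq_iJ_i$. Then
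\be
\uD^\reg_\mk(\rho\|\sigma)<D(p\|q)=\cD_\mk(\rho\|\sigma)\;,
\ee
and each of these two numbers is the value of an Umegaki extension at $(\rho,\sigma)$.
\end{corollary}

\begin{proof}
We have $\mk_\rho=\mk_\sigma=F$. The barycentric coordinates are a measurement on $F$, and $p\mapsto\sum_ip_iJ_i$ is a transformation into $F$. Hence every KL extension satisfies $\sD_F(\rho\|\sigma)=D(p\|q)$, and in particular $\cD_\mk(\rho\|\sigma)=\hD_F(\rho\|\sigma)=D(p\|q)$. The last assertion now follows from Theorem~\ref{thm:constr}.

By the DPI, $\uD^\reg_\mk(\rho\|\sigma)\leq\hD_\mk(\rho\|\sigma)\leq D(p\|q)$. If equality held, Theorem~\ref{thm:sat} would give $\uD_\mk(\rho\|\sigma)=D(p\|q)$. Take a measurement on $\mk$ that attains this value (Lemma~\ref{lem:basic}). By the equality case of the log-sum inequality, all the $J_i$ that can produce a given outcome have the same ratio $p_i/q_i$. So the outcome determines $i$, contrary to the assumption.
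\end{proof}

\subsection{Polytopes with distinguishable simplices}

We say that a convex set has \emph{distinguishable simplices} if, whenever one of its faces is a simplex, the vertices of that face are perfectly distinguishable by a measurement on the whole set.

\begin{theorem}\label{thm:poly}
A polytope has distinguishable simplices if and only if it is a treeplex.
\end{theorem}

\begin{remark}
The statement resembles the theorem of Hansen and Lima~\cite{HL1981}, which builds certain normed spaces recursively from $\ell_1$- and $\ell_\infty$-sums. Our proof shows first that the facet normals form a positive basis~\cite{Davis1954}. It then uses the fact that the diagram of a positive basis has repeated vertices~\cite{Shephard1971}, which we reprove in the form that is needed.
\end{remark}

\subsection{The classification}

\begin{theorem}[Uniqueness and Causal Order]\label{thm:main}
Let $\mk$ be a process class.
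\begin{enumerate}
\item The KL extension is unique on $\mk[X]$ for every finite set $X$ if and only if $\mk$ is a classical comb class.
\item The Umegaki extension is unique on $\mk[X]$ for every finite set $X$ if and only if $\mk$ is a cq-comb class.
\end{enumerate}
\end{theorem}

\begin{remark}
The conclusion is about the Choi matrices themselves: the blocks of $\ma$ are the leaves of a tree, and the constraints that define $\mk$ are equivalent to the causality constraints of this tree. For such a conclusion the instruments are needed. For example, the class $\{\omega\oplus\omega\}$, with $\omega$ a qubit state, describes a device that emits a qubit and then receives a bit. It is not a cq-comb class, but the Umegaki extension is unique on it by the DPI. Its instruments are the steering assemblages, and on these uniqueness fails.
\end{remark}

For the KL divergence the instruments can be dropped, if one asks only for the shape of the convex set.

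\begin{theorem}\label{thm:bare}
Consider the following statements about a process class $\mk$.
\begin{enumerate}
\item[(a)] The KL extension is unique on $\mk$.
\item[(b)] $\uD^\reg(\rho\|\sigma)=\bD^\reg(\rho\|\sigma)$ for all invertible $\rho,\sigma\in\mk$.
\item[(c)] $\mk$ is affinely isomorphic to a classical comb class.
\end{enumerate}
Each of (a) and (b) implies (c). If $\mk$ is classical, the three statements are equivalent.
\end{theorem}

\begin{remark}
The pairs on which we separate two additive extensions need not have full rank. The implication from (b) to (c) shows that for weakly additive extensions of the KL divergence, a gap occurs at a full-rank pair in every class that is not a treeplex. For a classical class we have $\uD=\hD$, and the proof shows that the KL extension is unique exactly when the two explicit extensions $\hD$ and $\cD$ agree. On classical classes both are continuous in the second argument. Hence the continuity assumption of~\cite{Gour2021} does not restore uniqueness there.
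\end{remark}

\subsection{Families closed under composition}

We call a Cartesian product $\prod_x\md(\ma_x)$ a \emph{class of cq-channels}, and a \emph{class of classical channels} if all the $\ma_x$ are classical. The output system may depend on the input $x$, and as before we allow a conjugation by an invertible element. The composite of two such classes is again of this form. No other comb class remains a comb class when composed with itself, which leads to the following result.

\begin{theorem}\label{thm:family}
Let $\mathscr{F}$ be a family of process classes that contains every $\md(X)$ and is closed under $\boxtimes$. The KL extension is unique on all members of $\mathscr{F}$ if and only if they are classes of classical channels. The Umegaki extension is unique on all members of $\mathscr{F}$ if and only if they are classes of cq-channels.
\end{theorem}

\section{Outlook}

\subsection{Some applications}

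Table~\ref{tab} lists the consequences of Theorem~\ref{thm:main} for some familiar classes. We explain the last four rows.

\begin{table}[h]
\begin{tabular}{lcc}
\hline\hline
Class & KL & Umegaki\\
\hline
Classical channels & yes & yes\\
Classical superchannels and combs & yes & yes\\
Quantum states, cq-channels & no & yes\\
Channels with a quantum input & no & no\\
Steering assemblages & no & no\\
Bipartite no-signalling boxes & no & no\\
Bipartite classical process matrices & no & no\\
\hline\hline
\end{tabular}
\caption{Is the extension unique on all instruments of the class? All alphabets and quantum systems have size at least two.}
\label{tab}
\end{table}

In a cq-comb class, the restrictions of the testers to any one block of $\ma$ are proportional to each other. This fails for channels with a quantum input, whose testers are $\omega^A\otimes I^B$. It also fails for assemblages, whose testers are given by POVMs that select the setting.

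For quantum channels, Corollary~\ref{cor:face} gives explicit pairs without any additional output. Let $U={\rm diag}(1,e^{i\theta},e^{-i\theta})$ with $0<\theta<\pi/2$. Since $I$, $U$ and $U^*$ are linearly independent, the mixtures of the identity channel and $U(\cdot)U^*$ form an edge of the set of qutrit channels. Its endpoints are not perfectly distinguishable, because zero is not in the convex hull of the spectrum of $U$. Therefore, at any two distinct interior points of this edge, two additive channel extensions of the Umegaki relative entropy disagree. Gour recently used channels on the same edge to disprove the asymptotic equipartition property with trace-preserving smoothing~\cite{Gour2026b}. That work proves by a direct estimate that $\uD^\reg$ can lie below the KL divergence of the mixing weights, and it is the closest precedent of Corollary~\ref{cor:face} that we know.

For no-signalling boxes the gap can be seen by hand. Let $\rho$ be the Popescu-Rohrlich box, which is an extreme point with entries $0$ and $1/2$. Let $\omega$ be a box with exactly one vanishing entry, at a position where $\rho$ equals $1/2$, and put $\sigma=\lambda\rho+(1-\lambda)\omega$. Every entry of a tester is at most one, as one sees by pairing it with deterministic boxes. Thus, as $\lambda\to0$,
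\be
\cD(\rho\|\sigma)=\log\frac1\lambda\;,\quad\hD(\rho\|\sigma)\leq\frac12\log\frac1\lambda+O(1)\;.
\ee
In particular the boxes do not form a comb class.

Finally, let $\mk$ be the class of classical devices that emit a symbol and then receive one. Then $\mk\boxtimes\mk$ is the class of bipartite classical process matrices, and the proof of Theorem~\ref{thm:family} shows that it is not a comb class. Each of these processes is a mixture of the two causal orders~\cite{OCB2012}. So classical uncertainty about the order, if it is not recorded, already destroys uniqueness on the instruments.

\subsection{Conclusions}

We have shown that the uniqueness theorem for classical channels is one case of an equivalence. For a finite-dimensional process class together with its instruments, data processing and additivity determine the relative entropy exactly when the class consists of all causally ordered classical conversations on a tree. If the Umegaki relative entropy is prescribed on states, the conversation may in addition end with a quantum state.

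Several questions remain. We have not classified the classes on which the Umegaki extension is unique in the absence of the additional output. We also do not know which non-classical realizations of a treeplex satisfy statement (a) of Theorem~\ref{thm:bare}. Our classification of additive extensions concerns all pairs, and does not address the problem restricted to full-rank pairs. It would also be interesting to have the corresponding classification for the R\'enyi divergences.

\newpage
\onecolumngrid

\section{Supplemental Material}

\smhead{Two Preliminary Lemmas}

The two lemmas below collect elementary and mostly standard facts about process classes and combs.

\begin{lemma}\label{lem:basic}
Let $\mk$ be a process class, defined by $\mathcal{H}$ as in~\eqref{class}.
\begin{enumerate}
\item[(a)] The set of signed testers is the affine hull of $\mathcal{H}$, and also that of $\mk^*$. The set $\mk^*$ is a process class and $\mk^{**}=\mk$. Every positive element in the span of $\mk$ is a nonnegative multiple of an element of $\mk$.
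\item[(b)] Every nonnegative affine function on $\mk$ has the form $J\mapsto\tr[EJ]$ with $E\geq0$. Hence every affine map from $\mk$ into a classical class is given by a transformation.
\item[(c)] For $Y\geq0$ put $h(Y)\eqdef\max_{T\in\mk^*}\tr[TY]$. Then $\tr[T_nY^{\otimes n}]\leq h(Y)^n$ for every tester $T_n$ of $\mk^{\boxtimes n}$.
\item[(d)] Let $P$ be the support projection of $\rho\in\mk$. Then $\mk_\rho$ is the smallest face containing $\rho$, and it is a process class in $P\ma P$ whose signed testers are the operators $PHP$, with $H$ a signed tester of $\mk$. Moreover $(\mk\boxtimes\mk')_{\rho\otimes\rho'}=\mk_\rho\boxtimes\mk'_{\rho'}$, and a transformation $\Theta$ from $\mk$ to $\mk'$ restricts to one from $\mk_\rho$ to $\mk'_{\Theta(\rho)}$.
\item[(e)] If $\rho\ll\sigma$, the supremum defining $\uD(\rho\|\sigma)$ is attained.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\mk$ contains an interior point of the positive cone, its affine hull is the full solution set of the equations in~\eqref{class}. By linear algebra, the signed testers are then the affine combinations of $\mathcal{H}$. Since $\mk$ is bounded, the linear space parallel to its affine hull contains no density matrix. By separation, this space is orthogonal to some $T_0>0$, which we normalize to be a tester. The set $\mk^*$ is bounded because $\mk$ contains an invertible element. So $\mk^*$ is a process class, and its affine hull is the set of signed testers. The first argument, applied to $\mk^*$, gives $\mk^{**}=\mk$. If $Y\neq0$ is positive and in the span of $\mk$, then $Y/\tr[T_0Y]$ is a positive element of the affine hull of $\mk$.

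(b) The function extends linearly to the span of $\mk$, and by (a) the extension is positive. The span contains an interior point of the positive cone, so Krein's extension theorem applies. For the second statement, apply the first to each coordinate.

(c) By semidefinite duality, $h(Y)=\min\{\tr[T_0W]:W\in{\rm span}\,\mk,\;W\geq Y\}$, both programs being strictly feasible. By (a), $Y\leq h(Y)J$ for some $J\in\mk$. Hence $Y^{\otimes n}\leq h(Y)^nJ^{\otimes n}$, and $J^{\otimes n}\in\mk^{\boxtimes n}$.

(d) The set $\mk_\rho$ is a face, and it is defined in $P\ma P$ by $P\mathcal{H}P$. The element $\rho$ is invertible in $P\ma P$, so it lies in the relative interior of $\mk_\rho$. The signed testers are given by (a). Both sides of the stated identity are defined by the operators $PHP\otimes P'H'P'$. Finally, a positive map preserves the relation $\ll$.

(e) The function $\varphi(E)=\tr[E\rho]\log(\tr[E\rho]/\tr[E\sigma])$ is continuous and positively homogeneous on the positive cone. Apply Carath\'eodory's theorem for cones to the vectors $(E_x,\varphi(E_x))$ of a measurement. It gives a measurement with the same value and at most $\dim\ma+1$ outcomes, and these measurements form a compact set.
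\end{proof}

By (a), the signed testers of a composite are the affine combinations of products of testers, so $\boxtimes$ is associative. Also, a completely positive map is a transformation if and only if its adjoint takes testers to testers. Therefore tensor products of transformations are transformations.

We call a tree \emph{reduced} if every node other than a leaf has at least two children, the labels alternate along every path, and no leaf is a child of an input node.

\begin{lemma}\label{lem:tree}
Let $\sT$ be a tree.
\begin{enumerate}
\item[(a)] If $a_\ell\geq0$ and $\sum_{\ell\in L_\pi}a_\ell\geq\lambda\geq0$ for all $\pi$, then there is a flow with $\lambda w_\ell\leq a_\ell$ for all leaves.
\item[(b)] $\mc(\sT)$ is the process class defined by $\mathcal{H}=\{\Pi_\pi\}_\pi$, and its testers are the mixtures of the $\Pi_\pi$. Regarded as vectors indexed by the leaves, the testers form the classical comb class of the tree in which the labels are exchanged.
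\item[(c)] A nonempty face of a classical comb class is a classical comb class, once the coordinates that vanish on it are deleted.
\item[(d)] A treeplex of positive dimension is affinely isomorphic to the classical comb class of a reduced tree. Its facets then correspond bijectively to the leaves, through the equations $w_\ell=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may take $\lambda=\min_\pi\sum_{\ell\in L_\pi}a_\ell>0$, and we use induction on the tree. Let $\lambda_i$ and $w^i$ be the values and flows for the subtrees at the children of the root. If the root is an input, then $\lambda=\min_i\lambda_i$ and we take $w=\bigoplus_iw^i$. If it is an output, then $\lambda=\sum_i\lambda_i$ and we take $w=\bigoplus_i(\lambda_i/\lambda)w^i$.

(b) A flow sums to one on every $L_\pi$. Conversely, if $a\geq0$ has this property, (a) gives a flow $w\leq a$, and $w=a$ since every leaf lies in some $L_\pi$. A strictly positive flow exists, so $\mc(\sT)$ is a process class. By Lemma~\ref{lem:basic}(a) its testers are scalar on each block. If the root is an input, they are the vectors $\bigoplus_i\mu_iT_i$, with $\mu$ a probability vector and $T_i$ a tester for the $i$th subtree. If the root is an output, they are the vectors $\bigoplus_iT_i$. Both claims follow by induction.

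(c) Delete the nodes at which a relative interior point of the face vanishes. All children of a remaining input node remain, and the face is the set of flows on the remaining tree.

(d) The following operations preserve the affine type: contracting a node with one child, merging a node with a child that has the same label, and deleting a leaf whose parent is an input. (An input node that loses all its children becomes a leaf.) Repeating them gives a reduced tree. There the parent of each leaf $\ell$ is an output with another child, so some flow vanishes at $\ell$ and at no other leaf. Thus none of the inequalities $w_\ell\geq0$ is redundant.
\end{proof}

\smhead{Proof of Theorem~\ref{thm:constr}}

For $\rho\ll\sigma$ put $\Lambda\eqdef\rho^{\frac12}\sigma^{-1}\rho^{\frac12}$, which has the same support as $\rho$, and let
\be
G_s(\rho,\sigma)\eqdef\rho^{\frac12}\Lambda^{-s}\rho^{\frac12}\;,\qquad\text{so that}\qquad\hG(\rho,\sigma)=\lim_{s\to0^+}\frac{\rho-G_s(\rho,\sigma)}{s}\;.
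\ee
For $0<s<1$ the operator $G_s$ equals the weighted geometric mean $\sigma^{\frac12}(\sigma^{-\frac12}\rho\sigma^{-\frac12})^{1-s}\sigma^{\frac12}$. We use two known properties of this mean~\cite{KA1980,Ando1979}. It is continuous along decreasing sequences of arguments, and every positive map $\Theta$ satisfies
\be\label{ando}
\Theta\big(G_s(\rho,\sigma)\big)\leq G_s\big(\Theta(\rho),\Theta(\sigma)\big)\;.
\ee
We also use the following sandwich theorem.

\begin{theorem*}[\cite{Fuchssteiner1974}]
Let $\mathsf{S}$ be a commutative monoid with a preorder that is compatible with addition. Let $f:\mathsf{S}\to\mathbb{R}$ be superadditive, let $g:\mathsf{S}\to\mathbb{R}$ be monotone and subadditive, and suppose that $f\leq g$. Then there is a monotone additive function $\mu$ with $f\leq\mu\leq g$.
\end{theorem*}

\begin{proof}[Proof of Theorem~\ref{thm:constr}]
\emph{Part 1.} Letting $s\to0$ in~\eqref{ando} gives $\hG(\Theta(\rho),\Theta(\sigma))\leq\Theta(\hG(\rho,\sigma))$. Since $\Theta^*$ takes testers to testers, $\hD$ satisfies the DPI. Next,
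\be
\hG(\rho\otimes\rho',\sigma\otimes\sigma')=\hG(\rho,\sigma)\otimes\rho'+\rho\otimes\hG(\rho',\sigma')\;.
\ee
If $T$ is a tester of $\mk\boxtimes\mk'$, the functional $Y\mapsto\tr[T(Y\otimes\rho')]$ is given by a tester of $\mk$, and similarly for the second factor. This proves subadditivity, and product testers prove superadditivity. The infinite values cause no difficulty, since $\rho\otimes\rho'\ll\sigma\otimes\sigma'$ if and only if $\rho\ll\sigma$ and $\rho'\ll\sigma'$. By Lemma~\ref{lem:basic}(d), the same arguments apply to $\cD$. On classical states both functions equal $D$. If $\rho$ is extreme then $\mk_\rho=\{\rho\}$, so $\rho^{\frac12}T\rho^{\frac12}$ ranges over all states in $P\ma P$. Hence $\cD(\rho\|\sigma)=\log\|\Lambda\|_\infty=D_{\max}(\rho\|\sigma)$.

\emph{Part 2.} Let $\mathsf{S}$ be the set of triples $(\mk,\rho,\sigma)$ with $\rho\ll\sigma$, taken up to isomorphism of the algebras. Addition is composition, and $x\succeq y$ means that a transformation takes the pair $x$ to the pair $y$. Put $f\eqdef\uD^\reg$. It is nonnegative, monotone and superadditive, it satisfies $f(kx)=kf(x)$, and it equals $D$ on pairs of states~\cite{HP1991}. If $\rho\leq t\sigma$ with $t>1$, then the classical pair $\big((1,0),(1/t,1-1/t)\big)$ is taken to $(\rho,\sigma)$ by the transformation that prepares $\rho$ and $(t\sigma-\rho)/(t-1)$. In particular $f$ is finite.

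We claim that every pair of states $c\in\mathsf{S}$ satisfies
\be\label{withstates}
f(x+c)\leq f(x)+D(c)\;.
\ee
Let $x=(\mk,\rho,\sigma)$. The testers of the composite of $\mk$ with a class of states are the operators $T\otimes I$ with $T\in\mk^*$. So any measurement of $x+c$ consists of the map $J\mapsto T^{\frac12}JT^{\frac12}$ on the first factor, followed by a POVM. This map is a transformation from $\mk$ to states. Hence
\be
\uD(x+c)\leq\sup_{T\in\mk^*}D\big(T^{\frac12}\rho T^{\frac12}\big\|T^{\frac12}\sigma T^{\frac12}\big)+D(c)\leq f(x)+D(c)\;.
\ee
Applying this to $nx$ and $nc$ and dividing by $n$ gives~\eqref{withstates}.

Let $x_0$ be the given pair, and define
\be
g(y)\eqdef\inf\big\{kf(x_0)+D(c)\;:\;k\in\{0,1,2,\dots\},\;\;c\in\mathsf{S}\text{ a pair of states},\;\;kx_0+c\succeq y\big\}\;.
\ee
This function is finite, monotone and subadditive, and $f\leq g$ by~\eqref{withstates}. Moreover $g(x_0)\leq f(x_0)$, and $g(c)\leq D(c)=f(c)$ on pairs of states. The sandwich theorem gives a monotone additive $\mu\geq0$ with $\mu(x_0)=f(x_0)$ and $\mu=D$ on states. Extending $\mu$ by $\infty$ to the pairs with $\rho\not\ll\sigma$ gives the required Umegaki extension.

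\emph{Part 3.} The DPI and the additivity of $\sD'$ follow from Lemma~\ref{lem:basic}(d). A face of a class of states is a class of states, so $\sD'=D$ on states.
\end{proof}

\smhead{Proof of Theorem~\ref{thm:comb}}

We first split a purification of $\rho$ into two orthogonal parts, one of which has a prescribed weight and is dominated by $\gamma\sigma$. The contraction in the proof is that of Datta and Renner~\cite{DR2009}.

\begin{lemma}\label{lem:split}
Let $\rho\ll\sigma$ be positive operators on $B$ and let $\gamma>0$. Put $r\eqdef\tr[\rho]$ and $\delta\eqdef\tr[(\rho-\gamma\sigma)_+]$, and let $0\leq b\leq\max\{r-2\delta,0\}$. Then there are operators $V_0,V_1:B\oplus B\to B$ such that
\be
(V_0+V_1)(V_0+V_1)^*=\rho\;,\quad V_0V_0^*\leq\gamma\sigma\;,\quad\tr[V_0V_0^*]=b\;,\quad\tr[V_1V_1^*]=r-b\;,\quad\tr[V_0V_1^*]=0\;.
\ee
\end{lemma}

\begin{proof}
Put $V\eqdef(\rho^{\frac12},0)$. If $b=0$, take $V_0=0$ and $V_1=V$. Otherwise let $Z\eqdef\gamma\sigma$, $\Delta\eqdef(\rho-Z)_+$ and $C\eqdef Z^{\frac12}(Z+\Delta)^{-\frac12}$. Then $C$ is a contraction and $\rho\leq Z+\Delta$. So $\tau\eqdef C\rho C^*$ satisfies $\tau\leq Z$ and $s\eqdef\tr[\tau]\leq r$. Let $g\eqdef\tr[C\rho]$. Since $I-\frac12(C+C^*)\geq0$,
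\be
r-{\rm Re}\,g\leq\tr\Big[\Big(I-\frac{C+C^*}{2}\Big)(Z+\Delta)\Big]=\tr[Z+\Delta]-\tr\big[Z^{\frac12}(Z+\Delta)^{\frac12}\big]\leq\delta\;,
\ee
by operator monotonicity of the square root. Together with the Cauchy-Schwarz inequality this gives
\be
rs\geq|g|^2\geq(r-\delta)^2\geq rb\geq sb\;.
\ee
Hence $0<b\leq s$ and $|b/g|^2\leq b/s$. Define
\be
V_0\eqdef\big(\alpha\,C\rho^{\frac12},\;\beta\,C\rho^{\frac12}\big)\;,\qquad\alpha\eqdef b/g\;,\qquad\beta\eqdef\sqrt{b/s-|\alpha|^2}\;.
\ee
Then $V_0V_0^*=(b/s)\tau\leq\gamma\sigma$ has trace $b$, and $\tr[V_0V^*]=\alpha g=b$. The choice $V_1\eqdef V-V_0$ satisfies the remaining identities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comb}]
Let $d$ be the right-hand side of~\eqref{formula}. Each map $J\mapsto\Pi_\pi J\Pi_\pi$ is a transformation into states. So $\sD(\rho\|\sigma)\geq d\geq0$, and in the classical case also $\uD(\rho\|\sigma)\geq d$. If $\rho\not\ll\sigma$ then $d=\infty$ and we are done. Otherwise fix $R>d$, choose $M\geq R$ with $\rho\leq e^M\sigma$, and put $\gamma\eqdef e^{nR}$ and $\Gamma\eqdef e^{nM}$.

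\emph{Step 1: ordering the copies.} Let $\sT^1\eqdef\sT$, and obtain $\sT^n$ by attaching a copy of $\sT$ at every leaf of $\sT^{n-1}$. The leaves of $\sT^n$ are the sequences $m=(\ell_1,\dots,\ell_n)$, and we assign to $m$ the system $B_{\ell_1}\otimes\cdots\otimes B_{\ell_n}$. The class $\mc(\sT^n)$ contains $\rho^{\otimes n}$ and $\sigma^{\otimes n}$, whose blocks we denote by $\rho_m$ and $\sigma_m$. It is contained in $\mc(\sT)^{\boxtimes n}$, because any $n$ strategies for $\sT$ combine into a strategy for $\sT^n$.

\emph{Step 2: a tail bound for all strategies.} Let $Q_\ell(t)\eqdef\tr[\rho_\ell^{1+t}\sigma_\ell^{-t}]$. Then $Q(t)\eqdef\max_\pi\sum_{\ell\in L_\pi}Q_\ell(t)=1+td+O(t^2)$, so we can fix $t\in(0,1]$ with $\theta\eqdef e^{-tR}Q(t)<1$. Put $\delta_m\eqdef\tr[(\rho_m-\gamma\sigma_m)_+]$. If $\delta_m>0$, let $a$ and $a'$ be the weights of $\rho_m$ and $\sigma_m$ on the support of $(\rho_m-\gamma\sigma_m)_+$. Then $a\geq\gamma a'>0$, and the DPI for the quantity $\tr[\rho^{1+t}\sigma^{-t}]$~\cite{Petz1986} gives
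\be
\delta_m\leq a\leq\gamma^{-t}a^{1+t}a'^{-t}\leq\gamma^{-t}Q_{\ell_1}(t)\cdots Q_{\ell_n}(t)\;.
\ee
Summing over $\ell_n$, then over $\ell_{n-1}$, and so on, we obtain $\sum_{m\in L_\pi}\delta_m\leq\theta^n$ for every strategy $\pi$ of $\sT^n$.

\emph{Step 3: the simulation.} Take $n$ so large that $c_1\eqdef2\theta^n<1$, and put $c_0\eqdef1-c_1$. By Step 2 and Lemma~\ref{lem:tree}(a), there is a flow $w$ on $\sT^n$ with $c_0w_m\leq\max\{\tr[\rho_m]-2\delta_m,0\}$. Apply Lemma~\ref{lem:split} at every leaf with $b=c_0w_m$, and let $V_0,V_1$ be the direct sums of the resulting operators. For every strategy $\pi$ of $\sT^n$ and $i,j\in\{0,1\}$ we then have
\be\label{gram}
\tr[\Pi_\pi V_iV_j^*]=c_i\delta_{ij}\;,\qquad V_0V_0^*\leq\gamma\sigma^{\otimes n}\;,\qquad V_1V_1^*\leq2\rho^{\otimes n}+2V_0V_0^*\leq4\Gamma\sigma^{\otimes n}\;.
\ee
Put $q_0\eqdef c_0/(4\gamma)$, $q_1\eqdef c_1/(8\Gamma)$ and $q_2\eqdef1-q_0-q_1>0$. Define a linear map $\Theta$ on $3\times3$ matrices by
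\be
\Theta(|i\lr j|)\eqdef\frac{V_iV_j^*}{\sqrt{c_ic_j}}\quad(i,j\in\{0,1\})\;,\qquad
\Theta(|2\lr2|)\eqdef\frac1{q_2}\Big(\sigma^{\otimes n}-\frac{V_0V_0^*}{4\gamma}-\frac{V_1V_1^*}{8\Gamma}\Big)\;,
\ee
and by zero on the other matrix units. By~\eqref{gram}, its Choi matrix is positive and $\Theta^*(\Pi_\pi)=I$ for all $\pi$. So $\Theta$ is a transformation from qutrit states into $\mc(\sT^n)\subseteq\mc(\sT)^{\boxtimes n}$. It takes the pure state $|\psi\rangle\eqdef\sqrt{c_0}|0\rangle+\sqrt{c_1}|1\rangle$ to $\rho^{\otimes n}$, and the diagonal state $q$ to $\sigma^{\otimes n}$. Therefore
\be\label{cost}
n\,\sD(\rho\|\sigma)\leq D(\psi\|q)=-c_0\log q_0-c_1\log q_1\leq nR+2\theta^nnM+\log16\;.
\ee
Letting $n\to\infty$ and then $R\to d$ proves~\eqref{formula}.

If the class is classical, the blocks of $V_0V_1^*$ are numbers with zero trace, so $V_0V_1^*=0$. Then $\Theta$ also takes the diagonal state $(c_0,c_1,0)$ to $\rho^{\otimes n}$. The KL divergence of this state from $q$ is at most $D(\psi\|q)$, so~\eqref{cost} gives $\bD^\reg(\rho\|\sigma)\leq d$. The rest follows from~\eqref{sandwich}.
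\end{proof}

\smhead{Proof of Theorem~\ref{thm:sat}}

We use Hirschman's form of the three-lines theorem~\cite{Hirschman1952} (see also~\cite{SBT2017}): if $F$ is entire and bounded on the strip $0\leq{\rm Re}\,z\leq1$, then
\be\label{hirsch}
\log|F(\tfrac12)|\leq\int_{-\infty}^\infty\frac{dy}{2\cosh(\pi y)}\Big(\log|F(iy)|+\log|F(1+iy)|\Big)\;.
\ee
The weight in~\eqref{hirsch} has total mass $1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
Only the implication from left to right needs proof. Put $d\eqdef\hD(\rho\|\sigma)=\uD^\reg(\rho\|\sigma)$. Let $P$ be the common support projection. We work in $\mb\eqdef P\ma P$, where $S\eqdef\rho^{-\frac12}\sigma\rho^{-\frac12}$ is invertible. The set
\be
\Omega\eqdef\big\{\rho^{\frac12}T\rho^{\frac12}\;:\;T\in\mk^*\big\}
\ee
is a compact convex set of states in $\mb$. Its support function $\eta(Z)\eqdef\max_{\omega\in\Omega}\tr[\omega Z]$ satisfies $\eta(-\log S)=d$. We will find a maximizer that commutes with $S$.

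\emph{Step 1: a good test.} Choose measurements on $n$ copies whose outcome distributions $p,q$ satisfy $r_n\eqdef D(p\|q)=nd-o(n)$. With $M\eqdef D_{\max}(\rho\|\sigma)$ we have $p_x\leq e^{nM}q_x$. Let $\mathcal{O}$ be the set of outcomes with $p_x\geq e^{r_n-1}q_x$. Then $q(\mathcal{O})\leq e^{1-r_n}$. The inequality $r_n\leq(1-p(\mathcal{O}))(r_n-1)+p(\mathcal{O})nM$ gives $p(\mathcal{O})\geq1/(nM+1)$.

Take the measurement operator of the event $\mathcal{O}$, multiply it on both sides by $(\rho^{\frac12})^{\otimes n}$, and average over the permutations of the copies. Call the result $E_n\in\mb^{\otimes n}$, and put $m_n(t)\eqdef\tr[E_n(S^t)^{\otimes n}]$. The measurement operator is dominated by a tester, so Lemma~\ref{lem:basic}(c) applies, and we have
\be\label{test}
\frac1{nM+1}\leq m_n(0)\leq1\;,\qquad m_n(1)\leq e^{1-r_n}\;,\qquad\tr[E_nZ^{\otimes n}]\leq\eta(Z)^n\quad\forall\;Z\geq0\;.
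\ee
We claim that
\be\label{moments}
\lim_{n\to\infty}\frac1n\log m_n(t)=-td\qquad\forall\;t\in[0,1]\;.
\ee
The function $\log m_n$ is convex, so the upper bound follows from~\eqref{test}. For $u>0$, convexity on $[-u,t]$ gives
\be
u\log m_n(t)\geq(t+u)\log m_n(0)-t\log m_n(-u)\geq-o(n)-tn\log\eta(S^{-u})\;.
\ee
Since $\eta(S^{-u})=1+ud+O(u^2)$, the lower bound follows by letting $n\to\infty$ and then $u\to0$.

\emph{Step 2: a product vector.} Regard $\mb$ as a Hilbert space with the Hilbert-Schmidt inner product. The vector $(S^{\frac14})^{\otimes n}E_n^{\frac12}$ lies in the symmetric subspace of $\mb^{\otimes n}$ and has squared norm $m_n(\frac12)$. As in the postselection technique~\cite{CKR2009}, we use that the projection onto this subspace is $N_n\int|Y\lr Y|^{\otimes n}dY$, where the integral is the average over unit vectors and $N_n\leq(n+1)^{\dim\mb}$. Hence there is a unit vector $Y_n\in\mb$ for which the entire function
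\be
F_n(z)\eqdef\Big\langle Y_n^{\otimes n},\,(S^{z/2})^{\otimes n}E_n^{\frac12}\Big\rangle
\qquad\text{satisfies}\qquad\frac{m_n(\frac12)}{N_n}\leq|F_n(\tfrac12)|^2\leq m_n(\tfrac12)\;.
\ee
By~\eqref{moments}, $\frac1n\log|F_n(\frac12)|^2\to-d/2$. We pass to a subsequence along which the states $\omega_n\eqdef Y_nY_n^*$ converge to a state $\omega$.

For $0<t\leq\frac12$, move a factor $(S^{-t/2})^{\otimes n}$ to the first argument of the inner product. The Cauchy-Schwarz inequality gives $|F_n(\frac12)|^2\leq\tr[\omega_nS^{-t}]^n\,m_n(\frac12+t)$. By~\eqref{moments} this implies $\log\tr[\omega S^{-t}]\geq td$, and letting $t\to0$ we get
\be\label{mean}
-\tr[\omega\log S]\geq d\;.
\ee

\emph{Step 3: the orbit of $\omega$ lies in $\Omega$.} Write $\omega(y)\eqdef S^{-iy/2}\omega S^{iy/2}$, and similarly $\omega_n(y)$. For every invertible $Z\geq0$ in $\mb$,
\be
F_n(iy)=\Big\langle\big(Z^{-\frac12}S^{-iy/2}Y_n\big)^{\otimes n},\,(Z^{\frac12})^{\otimes n}E_n^{\frac12}\Big\rangle\;.
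\ee
The Cauchy-Schwarz inequality and~\eqref{test} therefore give
\be\label{lines}
|F_n(iy)|^2\leq\Big(\tr[Z^{-1}\omega_n(y)]\,\eta(Z)\Big)^n\;,\qquad|F_n(iy)|^2\leq1\;,\qquad|F_n(1+iy)|^2\leq m_n(1)\;.
\ee
Suppose that $\omega(y_0)\notin\Omega$ for some $y_0$. Choose a Hermitian $H\in\mb$ with $\tr[\omega(y_0)H]>\eta(H)$, and put $Z=P+\eps H$. For small $\eps>0$,
\be
\tr[Z^{-1}\omega(y_0)]\,\eta(Z)=1-\eps\big(\tr[\omega(y_0)H]-\eta(H)\big)+O(\eps^2)<1\;.
\ee
By continuity there are $\kappa\in(0,1)$ and a fixed interval around $y_0$ on which $|F_n(iy)|^2\leq\kappa^n$ for all large $n$ in the subsequence. Let $c>0$ be the mass of this interval under the weight in~\eqref{hirsch}. Then~\eqref{hirsch} and~\eqref{lines} give
\be
\frac1n\log|F_n(\tfrac12)|^2\leq c\log\kappa+\frac1{2n}\log m_n(1)\;.
\ee
In the limit this reads $-d/2\leq c\log\kappa-d/2$, a contradiction. So $\omega(y)\in\Omega$ for all $y$.

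\emph{Step 4: the measurement.} The mean of $\omega(y)$ over $y\in\mathbb{R}$ is the pinching $\bar\omega$ of $\omega$ by the spectral projections of $S$. It lies in $\Omega$, commutes with $S$, and satisfies~\eqref{mean}. Write $\bar\omega=\rho^{\frac12}T\rho^{\frac12}$ with $T\in\mk^*$, and take a polar decomposition $T^{\frac12}\rho^{\frac12}=U\bar\omega^{\frac12}$ with $U\in\ma$ unitary. Since $\sigma=\rho^{\frac12}S\rho^{\frac12}$,
\be
T^{\frac12}\rho T^{\frac12}=U\bar\omega U^*\qquad\text{and}\qquad T^{\frac12}\sigma T^{\frac12}=U\bar\omega S\,U^*\;.
\ee
These two states commute, and their relative entropy is $-\tr[\bar\omega\log S]\geq d$. Applying $J\mapsto T^{\frac12}JT^{\frac12}$ and measuring in a common eigenbasis shows that $\uD(\rho\|\sigma)\geq d$.
\end{proof}

\smhead{Proof of Theorem~\ref{thm:poly}}

\begin{proof}
The faces of products and joins are products and joins of faces. By induction, every nonempty face of a treeplex is therefore the image of an affine retraction; in a join, a factor that misses the face is sent to any point of the face. For a simplex face, composing the retraction with the barycentric coordinates gives the required measurement.

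Conversely, let $K$ be a polytope with distinguishable simplices. We use induction on its dimension. Points and segments are treeplexes, so let $\dim K\geq2$. The hypothesis passes to faces, so all proper faces of $K$ are treeplexes.

\emph{Step 1: every measurement on a facet $F$ extends to $K$.} Identify $F$ with the set of flows on a reduced tree, and fix a strategy $\pi$. Mark one child of every output node that is not reached by $\pi$. Let $\Delta$ be the face of $F$ consisting of the flows that vanish at all unmarked children of these nodes. In any flow, the value at a reached node is the sum of the values at the leaves of $L_\pi$ below it. In $\Delta$, the values at all other nodes are then fixed by the input rule and the marks. So $w\mapsto(w_\ell)_{\ell\in L_\pi}$ is an affine bijection from $\Delta$ onto $\md(L_\pi)$. Let $v^\ell$, for $\ell\in L_\pi$, be the vertices of the simplex $\Delta$, and let $\{h^\pi_\ell\}$ be a measurement on $K$ that distinguishes them.

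We claim that $h^\pi_\ell(w)=w_\ell$ for all $w\in F$. By Lemma~\ref{lem:basic}(b), on $F$ we can write $h^\pi_\ell(w)=\sum_mE_mw_m$, where the sum is over all leaves and $E_m\geq0$. The parent $u$ of $\ell$ is an output node with another child, so there is a second leaf $\ell'\in L_\pi$ below $u$. The flows $v^\ell$ and $v^{\ell'}$ agree at all leaves that are not below $u$, and $v^\ell$ vanishes at all leaves below $u$ except $\ell$. Thus $v^\ell_m\leq v^{\ell'}_m$ for $m\neq\ell$, and
\be
1=h^\pi_\ell(v^\ell)-h^\pi_\ell(v^{\ell'})\leq E_\ell\;.
\ee
So $h^\pi_\ell(w)\geq w_\ell$ on $F$. Both sides sum to one over $\ell\in L_\pi$, which proves the claim.

Now let $w\mapsto\sum_\ell E_{x\ell}w_\ell$, with $E_{x\ell}\geq0$, be an arbitrary measurement on $F$ with outcomes $x$. The vector $T_\ell\eqdef\sum_xE_{x\ell}$ is a tester. By Lemma~\ref{lem:tree}(b) it is a mixture $\sum_\pi\mu_\pi\Pi_\pi$, and we keep only the terms with $\mu_\pi>0$. The functions
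\be
\sum_\pi\mu_\pi\sum_{\ell\in L_\pi}\frac{E_{x\ell}}{T_\ell}\,h^\pi_\ell
\ee
form a measurement on $K$ that extends the given one.

\emph{Step 2: $K$ is a wedge over a facet.} Let $f_1,\dots,f_N$ be nonnegative affine functions on $K$ that define its $N$ facets, and put
\be
\mathcal{R}\eqdef\Big\{e\in\mathbb{R}^N\;:\;\sum_je_jf_j\text{ is constant}\Big\}\;.
\ee
We show that no vector in $\mathcal{R}$ has exactly one negative entry. Otherwise $\sum_{j\neq k}e_jf_j=c+f_k$ for some $k$, with numbers $e_j\geq0$ that are not all zero. Evaluating at a relative interior point of the $k$th facet gives $c>0$. So the functions $e_jf_j/c$, for $j\neq k$, form a measurement on this facet. By Step 1 it extends to $K$, and the extension has the form $e_jf_j/c+\lambda_jf_k$. Evaluating at a relative interior point of the $j$th facet gives $\lambda_j\geq0$. But then the functions sum to $1+(1/c+\sum_j\lambda_j)f_k\neq1$, a contradiction.

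The space $\mathcal{R}$ contains a strictly positive vector $e^+$. Indeed, for large $c$ the function $c-\sum_jf_j$ is nonnegative on $K$, so by Farkas' lemma it is a nonnegative combination of the $f_j$ plus a constant. Thus the pointed cone $\mathcal{R}\cap\mathbb{R}_+^N$ has full dimension in $\mathcal{R}$. Let $e$ be a relative interior point of one of its facets. At least two coordinates of $e$ vanish, since if only one did, $e-\eps e^+$ would have exactly one negative entry. Two such coordinates, say $k$ and $l$, vanish on the same hyperplane of $\mathcal{R}$ and are positive at $e^+$. After rescaling $f_l$, they are therefore equal on all of $\mathcal{R}$.

The space $\mathcal{R}$ is the annihilator of the range of the linear part of the map $(f_1,\dots,f_N)$. Hence there is a direction $z$ along which $f_k$ increases at unit rate, $f_l$ decreases at unit rate, and all other $f_j$ are constant. Let $F$ be the $l$th facet, and let $g$ be the restriction of $f_k$ to $F$, which is not identically zero. The map $(x;t)\mapsto x-tz$ identifies $K$ with
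\be
W(F,g)\eqdef\big\{(x;t)\;:\;x\in F,\;\;0\leq t\leq g(x)\big\}\;.
\ee
The part of $K$ above any face of $F$ is a face of $K$. We rescale $t$ so that $\max_Fg=1$.

\emph{Step 3: the function $g$.} Let $a$ be a vertex of $F$ with $g(a)>0$. The segment above $a$ is an edge of $K$, so some affine function from $K$ to $[0,1]$ has slope $1/g(a)$ in the variable $t$. Since $K$ contains a segment of length one in this direction, $g(a)=1$. Thus $g$ takes only the values $0$ and $1$ on the vertices of $F$. It follows that on any face of the form $A\times B$, the function $g$ depends on at most one factor, since otherwise it would take at least three values on the vertices.

\emph{Step 4: the decomposition.} If $g$ is constant then $K=F\times[0,1]$ is a treeplex. Suppose that $g$ is not constant, and consider the root of a reduced tree for $F$.

If the root is an input, then $F=A\times B$ with both factors of positive dimension, and we may assume that $g$ depends only on $A$. Then $K=W(A,g)\times B$. Both factors are isomorphic to proper faces of $K$, so $K$ is a treeplex.

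If the root is an output, then $F$ is the join of $F_1,\dots,F_r$ with $r\geq2$, where each $F_i$ is a point or a product of two polytopes of positive dimension. Suppose that $g$ vanishes on some $F_i$, and let $F'$ be the join of the others. Then $K$ is the join of its proper faces $F_i$ and $W(F',g)$, so $K$ is a treeplex.

It remains to exclude the case in which every $F_i$ has a vertex with $g=1$. Since $g$ is not constant, one of them, say $F_1$, also has a vertex with $g=0$. So $F_1=A\times B$, with $B$ of positive dimension and $g$ depending only on $A$. Choose vertices $a_0,a_1$ of $A$ at which $g$ equals $0$ and $1$, an edge $[b_0,b_1]$ of $B$, and a vertex $c$ of $F_2$ with $g(c)=1$. The points $(a_0,b_0)$, $(a_0,b_1)$ and $c$ span a triangular face of $F$. The face of $K$ above it is the tetrahedron with vertices
\be
(a_0,b_0;0)\;,\qquad(a_0,b_1;0)\;,\qquad(c;0)\;,\qquad(c;1)\;.
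\ee
Let $h_1,\dots,h_4$ be a measurement on $K$ that distinguishes them, in this order. Since these functions are affine,
\begin{align}
h_1(a_1,b_0;1)-h_1(a_1,b_1;1)&=h_1(a_0,b_0;0)-h_1(a_0,b_1;0)=1\;,\\
h_4(a_1,b_0;1)-h_4(a_1,b_0;0)&=h_4(c;1)-h_4(c;0)=1\;.
\end{align}
All these points belong to $K$. Hence $h_1+h_4\geq2$ at the point $(a_1,b_0;1)$, which is impossible for a measurement.
\end{proof}

\smhead{Proof of Theorem~\ref{thm:main}}

We first pass from the affine type of a classical class to its coordinates. We write $\mpp[2]$ for the instruments with two outcomes.

\begin{lemma}\label{lem:literal}
Let $\mpp$ be a classical process class such that $\mpp[2]$ is a treeplex. Then $\mpp$ is a classical comb class.
\end{lemma}

\begin{proof}
We have $\mpp[2]=\{(a,b)\geq0:a+b\in\mpp\}$. Since $\mpp$ contains a strictly positive vector, each coordinate of $\mpp[2]$ vanishes at some point where all the others are positive. So the coordinates correspond bijectively to the facets. By Lemma~\ref{lem:tree}(d), $\mpp[2]$ is affinely isomorphic to the comb class of a reduced tree, whose coordinates also correspond bijectively to the facets. A facet determines its nonnegative affine function up to a positive factor. Hence the isomorphism only permutes and rescales the coordinates, and $\mpp[2]$ is a classical comb class. By Lemma~\ref{lem:tree}(c), so is its face $b=0$, which is $\mpp$.
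\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Conjugation by an invertible element is a transformation with an inverse, so it does not affect uniqueness. The class $\mc(\sT)[X]$ is the comb class of the tree obtained by replacing each leaf $\ell$ by an output node with $|X|$ leaves, each carrying $B_\ell$. So both conditions are sufficient, by Theorem~\ref{thm:comb}.

Now suppose that the Umegaki extension is unique on every $\mk[X]$. By Corollary~\ref{cor:face}, every $\mk[X]$ has distinguishable simplices. Replacing $\mk$ by $T_0^{\frac12}\mk\,T_0^{\frac12}$, where $T_0$ is an invertible tester, we may assume that $I$ is a tester.

\emph{Step 1: classical sections.} Call a finite family $\{Y_x\}_{x\in X}$ of positive rank-one elements of $\ma$ \emph{admissible} if $\sum_xt_xY_x\in\mk$ for some strictly positive vector $t$. Every finite family is contained in an admissible one: subtract a small multiple of its sum from an invertible element of $\mk$, and diagonalize the remainder. For an admissible family,
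\be\label{section}
\mpp\eqdef\Big\{t\in\mathbb{R}_+^X\;:\;\sum_xt_xY_x\in\mk\Big\}
\ee
is a classical process class, defined by the vectors $(\tr[TY_x])_x$ with $T\in\mk^*$. The polytope $\mpp[2]$ is affinely isomorphic to the face of $\mk[X\times\{0,1\}]$ on which $J_{x,0}\ll Y_x$ and $J_{x,1}\ll Y_x$ for all $x$. It therefore has distinguishable simplices. By Theorem~\ref{thm:poly} and Lemma~\ref{lem:literal}, $\mpp$ is a classical comb class.

\emph{Step 2: the testers are scalar on each block.} Let $\mathcal{V}$ be the span of $\mk^*$, and let $N$ be its dimension. Each positive rank-one element $Y$ defines a functional $\varphi_Y(H)\eqdef\tr[HY]$ on $\mathcal{V}$. Take an admissible family, and rescale its members so that $\mpp=\mc(\sT)$ for some tree. By Lemma~\ref{lem:basic}(a), the map $H\mapsto(\varphi_{Y_x}(H))_x$ takes $\mathcal{V}$ onto the span of $\mpp^*$. By Lemma~\ref{lem:tree}(b), this span has a basis of at most $N$ vectors with entries $0$ and $1$. If two indices $x,x'$ have equal entries in each basis vector, then $\varphi_{Y_x}=\varphi_{Y_{x'}}$. So the family gives at most $2^N$ different functionals. Since every finite family is contained in an admissible one, there are at most $2^N$ functionals $\varphi_Y$ in total, up to positive factors.

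For a unit vector $|a\rangle\in B_i$ we have $\varphi_{|a\lr a|}(I)=1$, which fixes the factor. So $|a\rangle\mapsto\varphi_{|a\lr a|}$ is a continuous map with finite range on the unit sphere of $B_i$. The sphere is connected, so the map is constant. This means that every tester is a multiple of the identity on each block $B_i$.

\emph{Step 3: conclusion.} By Step 2, whether a positive $J=\bigoplus_iJ_i$ lies in $\mk$ depends only on the numbers $\tr[J_i]$. Choose one rank-one projection $Y_i$ in each block. This family is admissible because $\mk$ contains an invertible element. With $\mpp$ as in~\eqref{section},
\be
\mk=\Big\{\bigoplus_iJ_i\geq0\;:\;(\tr[J_i])_i\in\mpp\Big\}\;.
\ee
By Step 1, $\mpp$ is a classical comb class, so $\mk$ is a cq-comb class. This proves the second statement.

Finally, suppose that the KL extension is unique on every $\mk[X]$. Then so is the Umegaki extension, and $\mk$ is a cq-comb class. By Theorem~\ref{thm:bare}, whose proof below does not use the present theorem, $\mk$ is a polytope. If some leaf had $|B_\ell|\geq2$, then $\mk$ would have an affine section isomorphic to the set of all states on $B_\ell$, which is not a polytope. So $\mk$ is classical.
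\end{proof}

\smhead{Proof of Theorem~\ref{thm:bare}}

\begin{lemma}\label{lem:signed}
For all $\rho\ll\sigma$ in $\mk$, every signed tester $H$ and all $s\in(0,1)$, the operator $G_s=G_s(\rho,\sigma)$ satisfies
\be
\bD^\reg(\rho\|\sigma)\geq-\frac1s\log\big\|G_s^{\frac12}HG_s^{\frac12}\big\|_1\;.
\ee
\end{lemma}

\begin{proof}
Let $\Upsilon$ be a transformation from classical states with $\Upsilon(p)=\rho^{\otimes n}$ and $\Upsilon(q)=\sigma^{\otimes n}$. We may assume that $p\ll q$. By~\eqref{ando}, the operator $Y\eqdef\Upsilon(p^{1-s}q^s)$ satisfies $0\leq Y\leq G_s^{\otimes n}$. So $Y=(G_s^{\frac12})^{\otimes n}Z(G_s^{\frac12})^{\otimes n}$ with $0\leq Z\leq I$. Since $H^{\otimes n}$ is a signed tester of $\mk^{\boxtimes n}$, Jensen's inequality gives
\be
e^{-sD(p\|q)}\leq\sum_xp_x^{1-s}q_x^s=\tr[H^{\otimes n}Y]\leq\big\|G_s^{\frac12}HG_s^{\frac12}\big\|_1^n\;.\qedhere
\ee
\end{proof}

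\begin{proof}[Proof of Theorem~\ref{thm:bare}]
\emph{Step 1: a single-copy identity.} We show that each of (a) and (b) implies
\be\label{star}
\uD(\rho\|\sigma)=\cD(\rho\|\sigma)\qquad\text{for all }\rho\ll\sigma\text{ in }\mk\;.
\ee
The inequality $\uD\leq\cD$ always holds. On invertible pairs we have $\uD^\reg=\hD$: under (a) this follows from Theorem~\ref{thm:constr}, and under (b) from~\eqref{sandwich}. By Theorem~\ref{thm:sat}, $\uD=\hD$ on invertible pairs, and under (b) this value also equals $\bD^\reg$.

Let $\rho\ll\sigma$, fix an invertible $\tau\in\mk$, and put $\rho_\eps\eqdef(\rho+\eps\tau)/(1+\eps)$ and $\sigma_\eps\eqdef(\sigma+\eps\tau)/(1+\eps)$. This invertible pair is the image of $(\rho,\sigma)$ under a transformation, so $\uD(\rho\|\sigma)\geq\uD(\rho_\eps\|\sigma_\eps)$. By homogeneity and continuity along decreasing sequences, $G_s(\rho_\eps,\sigma_\eps)$ tends to $G_s\eqdef G_s(\rho,\sigma)$ as $\eps\to0$.

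Assume (a). Since $\log x\geq(1-x^{-s})/s$, every tester $T$ satisfies
\be
\uD(\rho\|\sigma)\geq\hD(\rho_\eps\|\sigma_\eps)\geq\frac{1-\tr[T\,G_s(\rho_\eps,\sigma_\eps)]}{s}\;.
\ee
Letting $\eps\to0$, then $s\to0$, and maximizing over $T$, we get $\uD(\rho\|\sigma)\geq\hD(\rho\|\sigma)$. By (a), $\hD=\cD$ on $\mk$, so~\eqref{star} holds.

Assume (b). Let $P$ be the support projection of $\rho$, and let $T$ be a tester of $\mk_\rho$. By Lemma~\ref{lem:basic}(d), $T=PHP$ for a signed tester $H$ of $\mk$. Apply Lemma~\ref{lem:signed} to $(\rho_\eps,\sigma_\eps)$ and let $\eps\to0$. Since $G_s$ is supported on $P$, we obtain
\be
\uD(\rho\|\sigma)\geq-\frac1s\log\big\|G_s^{\frac12}HG_s^{\frac12}\big\|_1=-\frac1s\log\tr[TG_s]\;.
\ee
Letting $s\to0$ and maximizing over $T$ gives~\eqref{star}.

\emph{Step 2: $\mk$ is a polytope.} We may assume that $\mk$ is not a point, and we work in its affine hull. A supporting half-space is called tangent if its boundary is the only supporting hyperplane at some point. A full-dimensional closed convex set is the intersection of its tangent half-spaces~\cite[Theorem~18.8]{Rockafellar}. So it suffices to show that there are finitely many of them.

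Let $\{f\geq0\}$ be tangent at $\omega\in\mk$, where $f$ is affine and $\max_\mk f=1$. Let $\rho$ be an extreme point with $f(\rho)>0$, and put $\sigma\eqdef(\rho+\omega)/2$. Then $\rho\leq2\sigma$ and $f(\rho)=2f(\sigma)$, so $D_{\max}(\rho\|\sigma)=\log2$ by Lemma~\ref{lem:basic}(b). By~\eqref{star} and Theorem~\ref{thm:constr}, $\uD(\rho\|\sigma)=\log2$. Let $p$ and $p'$ be the outcome distributions of $\rho$ and $\omega$ under an optimal measurement. The equality $D(p\|(p+p')/2)=\log2$ forces $p$ and $p'$ to have disjoint supports. So there is an affine function $h:\mk\to[0,1]$ with $h(\rho)=1$ and $h(\omega)=0$. The supporting hyperplane at $\omega$ is unique, so $h=f$ and $f(\rho)=1$.

Thus $f$ takes only the values $0$ and $1$ on extreme points. An affine function is determined by its values on an affine basis of extreme points, so there are finitely many such functions.

\emph{Step 3: conclusion.} By~\eqref{star} and~\eqref{sandwich}, $\uD^\reg=\cD$ on all pairs $\rho\ll\sigma$ in $\mk$. By Corollary~\ref{cor:face}, the polytope $\mk$ has distinguishable simplices, and Theorem~\ref{thm:poly} gives (c).

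Conversely, let $\mk$ be classical and affinely isomorphic to a classical comb class. By Lemma~\ref{lem:basic}(b), the isomorphism and its inverse are given by transformations. They therefore preserve $\uD$ and $\bD^\reg$. By Theorem~\ref{thm:comb}, $\uD=\bD^\reg$ on $\mk$, and~\eqref{sandwich} gives (a) and (b).
\end{proof}

\smhead{Proof of Theorem~\ref{thm:family}}

\begin{proof}
Classes of cq-channels are cq-comb classes, and classes of classical channels are classical comb classes. So the conditions are sufficient by Theorem~\ref{thm:comb}. For necessity, Theorem~\ref{thm:main} shows that every $\mk\in\mathscr{F}$, and hence also $\mk\boxtimes\mk$, is a cq-comb class, which is classical in the KL case. It remains to prove that if $\mk=\mc(\sT)$ and $\mk\boxtimes\mk$ is a cq-comb class, then $\mk$ is a class of cq-channels.

We start with an observation. Suppose that a classical comb class is a simplex, and assign to each leaf the set of vertices at which its coordinate is nonzero. Then any two of these sets are disjoint or nested. To see this, let $u$ be the last common ancestor of two leaves $\ell$ and $\ell'$. The vertices are the flows with values $0$ and $1$, so if $u$ is an output the two sets are disjoint. If $u$ is an input, the product of the classes below its children is isomorphic to a face of the simplex. So at most one of these classes has positive dimension. One of the two leaves, say $\ell$, therefore lies in a subtree whose only flow is constant, and $w_\ell=w_u\geq w_{\ell'}$ for all flows.

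Now contract the nodes of $\sT$ that have one child, and merge adjacent nodes with equal labels. This does not change $\mk$. If afterwards no input node has a parent, then $\mk$ is a class of cq-channels. Otherwise there is an input node $v$ whose parent is an output node, and both have at least two children. Choose strategies $\pi_0,\pi_1$ that reach $v$ and differ only at $v$, and abbreviate $L_i\eqdef L_{\pi_i}$ and $\Pi_i\eqdef\Pi_{\pi_i}$. There are leaves $\ell_0\in L_0\setminus L_1$ and $\ell_1\in L_1\setminus L_0$ below $v$, and a leaf $\ell_*\in L_0\cap L_1$ at or below a sibling of $v$.

Let $\mathcal{V}$ be the span of $\mk^*$, regarded as a space of vectors indexed by the leaves. Every vector in $\mathcal{V}$ that is supported in $U\eqdef L_0\cup L_1$ is a linear combination of $\Pi_0$ and $\Pi_1$. Indeed, adding a large multiple of $\Pi_0+\Pi_1$ makes it a multiple of a tester, and the only sets $L_\pi$ contained in $U$ are $L_0$ and $L_1$. The testers of $\mk\boxtimes\mk$ lie in $\mathcal{V}\otimes\mathcal{V}$. Those supported in $U\times U$ are therefore the vectors
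\be
\sum_{i,j\in\{0,1\}}t_{ij}\,\Pi_i\otimes\Pi_j
\ee
with $t$ a probability distribution, since $t_{ij}$ is the coordinate at $(\ell_i,\ell_j)$. They form a face of $(\mk\boxtimes\mk)^*$ that is a tetrahedron. By Lemma~\ref{lem:tree}(b,c), this face is a classical comb class. Its coordinates at $(\ell_0,\ell_*)$ and $(\ell_*,\ell_0)$ are $t_{00}+t_{01}$ and $t_{00}+t_{10}$. The corresponding sets of vertices are neither disjoint nor nested, which contradicts the observation.
\end{proof}

\end{document}
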